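# Conformal Selection with an Untrusted Source: The Exact Tradeoff between FDR and Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A screening study may have a labeled pilot from the test population and a set of source non-targets that could be unrepresentative. We determine how much power any selection rule can obtain from these data. The rule must keep the false discovery rate (FDR) at most $q$ when the source is representative and at most $q+\delta$ for every source. For regular score distributions and large test pools, the smallest possible power loss is of order $1/b$, where $b$ is the pilot size. We find its exact constant and construct one rule that attains it without knowing the distributions. When $\delta=0$, no rule can use the source to lower this constant. When $\delta>0$, the gain follows an explicit universal curve. An FDR allowance of 0.37 standard errors recovers 77% of the benefit of a trusted source. Rules that select within a pilot-only conformal Benjamini–Hochberg selection at level $q+\delta$ are strictly suboptimal. For perfectly separating scores, we also find the optimal large-pool power at every pilot and source size.

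## 1 Introduction

In prediction-guided screening, a model ranks many candidates and the most promising are sent for verification. Conformalized Benjamini–Hochberg (cfBH) uses labeled calibration data to choose a cutoff that controls FDR (Jin and Candès, 2023; Bates et al., 2023). Labels from the population being screened are expensive. Labels from an older source are often plentiful, but its non-targets may score differently from those in the new population.

Choi (2026) analyzes this conflict for several calibration rules. Pooling source non-targets with a random pilot can raise power, but it can also inflate FDR. A level correction restores control, after which the pooled rule selects only a subset of what the pilot alone would select. That paper leaves open whether some other procedure can benefit from the source. Its power bound for small calibration samples is also specific to BH.

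We answer both questions for arbitrary selection rules. Our contributions are the following.

(i) **The value of an untrusted source has an exact formula.** Allow worst-case FDR $q+d/\sqrt b$. When the source is representative, the smallest possible power loss is asymptotically
$$\frac{\gamma}{b}\left\{\sigma_0^2+\omega^2V(d/\omega)\right\},\qquad V(z)=\sup_{\theta>0}\frac{(\theta-z)_+^2}{e^{\theta^2}-1}.\tag{1}$$
The constants $\gamma,\sigma_0,\omega$ are explicit. The lower bound covers every rule, and a single distribution-free rule attains it (Theorem 1).

(ii) **Strict control removes the gain, but a small allowance restores most of it.** We have $V(0)=1$, so at $d=0$ the optimum is that of the pilot alone. The curve falls with infinite slope at zero and decays like $e^{-z^2}/z^2$ (Lemma 1).

(iii) **Conformal BH and guardrails built on it are not optimal.** No rule whose selections stay inside pilot-only cfBH at the relaxed level attains (1), whatever the allowance (Corollary 1).

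(iv) **The resolution limit has an exact form for all rules.** We give a finite-sample power bound that is attained in large pools by separating scores (Theorem 2). At $q=0.10$ and 1% prevalence, power can approach one with 365 trusted non-targets and no fewer. Null-reference BH needs at least 900.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the main result, and Section 5 treats small samples. The appendices contain the proofs.

## 2 Related Work

### 2.1 Conformal selection and optimal power

Mary and Roquain (2022) identify the order of the calibration size needed to imitate oracle BH. Heller and Rosset (2021) and Nie and Wu (2023) find optimal FDR rules when the distributions are known, and show that a fixed cutoff need not be optimal. We determine the constant in the loss caused by not knowing the distributions. To our knowledge, this constant is new even without a source.

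### 2.2 Borrowing from imperfect reference data

Our two-level requirement follows synthetic-powered inference (Bashari et al., 2026). That work protects a pooled method with a guardrail computed from trusted data at a relaxed level, and shows that some relaxation is needed. Lee et al. (2026) develop a BH-type procedure with a relaxed-level FDR guarantee. For a single test, Kopp-Schneider et al. (2020) show that strict error control prevents gains from external data when a uniformly most powerful test exists. Bickel (1983) and Armstrong et al. (2025) study related tradeoffs for estimation risk. We characterize the best achievable selection power as a function of the relaxation.

### 2.3 Tools used in the proofs

The ratio in (1) is a Hammersley–Chapman–Robbins bound (Hammersley, 1950; Chapman and Robbins, 1951). Adding such bounds over orthogonal directions appears in Derumigny and Schmidt-Hieber (2023). Our rule uses regression adjustment as in prediction-powered inference and data fusion (Angelopoulos et al., 2023; Li and Luedtke, 2023). It also uses a product statistic familiar from testing by betting, and the classical unbiasedness of cross-validation.

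The rule in Section 5 is a variant of the zero-acceptance sampling plan of Dodge and Romig (1941). The factor $e$ in its sample size also appears in the improvement of conformal p-values by Vovk (2025).

## 3 Selection Rules and the Oracle Benchmark

### 3.1 Pilot, source, and test samples

The scoring model is fixed. Each observation has a real score $S$, with larger values more promising, and a label $N$. We call it a *null* if $N=1$ and a *target* if $N=0$. The test population has null proportion $r\in(0,1)$ and null-score distribution $Q_0$. We observe three independent i.i.d. samples:

- $b$ labeled pilot observations from the test population;
- the scores of $m$ candidates from the test population;
- $K$ source null scores from a distribution $P_0$.

The source is *matched* if $P_0=Q_0$. A *rule* is any possibly randomized map from these data to a set of candidates. Let $R$ be the number selected. The false discovery proportion (FDP) is the number of selected nulls divided by $1\vee R$, and FDR is its expectation. Power is the expected fraction of test targets selected, with $0/0=0$.

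**Definition 1.** A rule is *$(q,\delta)$-safe* if, for every test population, $\mathrm{FDR}\le q$ when the source is matched and $\mathrm{FDR}\le q+\delta$ for every $P_0$.

For example, *pilot-only clipped cfBH* applies BH at level $q$ to the values
$$\frac{1+\#\{\text{pilot nulls with score}\ge S_j\}}{b+1},\qquad j=1,\dots,m.$$
It is $(q,0)$-safe for all sample sizes (Choi, 2026, Corollary 3).

### 3.2 The oracle cutoff

Safety is required for every population. In Section 4, power is evaluated at regular ones. Suppose $S$ has a continuous distribution. Let $U$ be its upper-tail probability in the test population, so that $U$ is uniform and small values are promising. Define
$$f(u)=\mathbb P(N=1\mid U=u),\quad F(u)=\int_0^uf,\quad x(u)=\frac{F(u)}u,\quad \beta(u)=\frac{u-F(u)}{1-r}.$$
Selecting the top fraction $u$ of a large pool gives FDP $x(u)$ and power $\beta(u)$.

**Assumption 1 (Regular population).** The score has a continuous distribution, and the following hold.

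(a) The function $f$ is nondecreasing. There is $u_*\in(0,1)$ with $x(u_*)=q$, and $f$ is continuously differentiable near $u_*$ with $f'(u_*)>0$.

(b) Put $\beta_*=\beta(u_*)$, $\kappa=\beta'(u_*)/x'(u_*)$, and
$$\ell(u)=\beta_*-\beta(u)+\kappa\{x(u)-q\}.$$
Then $\ell(u)>0$ for $u\in(0,1]\setminus\{u_*\}$, $\ell''(u_*)>0$, and $\beta_*>\kappa q$.

Part (a) gives $q<f(u_*)<1$, so $x'(u_*)$ and $\kappa$ are positive. Part (b) says that every other cutoff, including the empty selection, lies below the tangent to the curve of power against FDP. It makes $u_*$ optimal even among randomized rules. Both parts hold, for example, if $r>q$ and $f$ is smooth, convex, and strictly increasing with $f(0)=0$.

We call $\beta_*-\mathrm{Power}$ the *power loss*. With $\gamma=\ell''(u_*)/\{2x'(u_*)^2\}$,
$$\ell(u)=\{\gamma+o(1)\}\{x(u)-q\}^2\qquad\text{as }u\to u_*.\tag{2}$$

### 3.3 Information in the two samples

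Let $\rho$ be the limit of $K/b$, and put $\psi(u)=\mathbb I\{u\le u_*\}/u_*$. Define
$$v=\frac{\psi(1-f)-c}{r+\rho(1-f)},\qquad w=\rho v,\qquad \omega^2=\rho\int_0^1v^2f\,\{r+\rho(1-f)\},\tag{3}$$
where the constant $c$ is chosen so that $\int_0^1vf=0$. Also define
$$\sigma^2=\int_0^1\psi^2f(1-f),\qquad \sigma_0^2=\sigma^2-\omega^2.$$
These constants describe estimation of $x(u_*)$. The efficient variance is $\sigma^2/b$ from the pilot and $\sigma_0^2/b$ after adding a trusted source. The difference between the two estimates has standard error $\omega/\sqrt b$. Appendix B.1 shows that $\sigma_0>0$, and that $\omega>0$ when $\rho>0$. We read $\omega^2V(d/\omega)$ as zero when $\rho=0$.

## 4 The Exact Value of an Untrusted Source

### 4.1 The power frontier

**Theorem 1 (Exact tradeoff between FDR and power).** Fix $q\in(0,1)$ and $\rho,d\in[0,\infty)$. Let $b\to\infty$ with $K/b\to\rho$, $m\ge b^3$, and $\delta=d/\sqrt b$. For a regular population, put
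$$C_*=\gamma\{\sigma_0^2+\omega^2V(d/\omega)\}.$$

(a) At every regular population with a matched source, every sequence of $(q,\delta)$-safe rules satisfies
$$\liminf_{b\to\infty}\,b(\beta_*-\mathrm{Power})\ge C_*.$$

(b) There is one sequence of $(q,\delta)$-safe rules, not depending on the distributions, such that
$$\lim_{b\to\infty}b(\beta_*-\mathrm{Power})=C_*$$
at every regular population with a matched source. At every regular population, its power also tends to $\beta_*$ uniformly over $P_0$.

The lower bound holds at each population separately. It therefore covers a rule whose designer has guessed the true distributions, provided the rule remains safe when the guess is wrong.

The reason for the formula is as follows. By (2), a good rule loses about $\gamma$ times the variance of its FDP. Such a rule also uses almost all of its FDR budget. Its FDR must then be nearly stationary under changes that keep the source matched, which forces the variance $\sigma_0^2/b$. Under an orthogonal change that breaks the match, FDR may rise by only $\delta$. This forces the second term.

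**Lemma 1 (The universal curve).** We have $V(0)=1$. The function
$$z(\theta)=\theta-\frac{1-e^{-\theta^2}}{\theta}$$
is an increasing bijection of $(0,\infty)$, and $V(z(\theta))=e^{-\theta^2}(1-e^{-\theta^2})/\theta^2$. Consequently,
$$1-V(z)\sim\tfrac32(2z)^{2/3}\quad(z\downarrow0),\qquad V(z)\sim z^{-2}e^{-z^2-2}\quad(z\to\infty).$$
Moreover, for every real $y$,
$$y-\frac{e^{-\theta^2}}{\theta}(e^{\theta y}-1)\le z(\theta).\tag{4}$$

The fraction of the benefit of a trusted source that can be recovered safely is $1-V(d/\omega)$.

| Allowance $\delta$ in units of $\omega/\sqrt b$ | 0 | 0.15 | 0.37 | 0.80 | 1.51 |
|---|---|---|---|---|---|
| Benefit recovered | 0% | 52% | 77% | 94% | 99.6% |

At $d=0$ we have $C_*=\gamma\sigma^2$ for every $\rho$. Under strict control, a matched source therefore cannot improve the optimal constant, however it is used.

### 4.2 The cost of conformal guardrails

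**Corollary 1 (Guardrails are strictly suboptimal).** In the setting of Theorem 1(a), suppose the rules always select a subset of the candidates selected by pilot-only clipped cfBH at level $q+\delta$. Then
$$\liminf_{b\to\infty}\,b(\beta_*-\mathrm{Power})>C_*.$$
If $d=0$, this lower limit is at least $\gamma q(1-qu_*)/u_*$.

The corollary covers pilot-only clipped cfBH and the corrected pooling rule of Choi (2026, Corollary 5). It also covers any safe rule formed by applying the guardrail of Bashari et al. (2026) to clipped cfBH.

**Example 1.** Take $f(u)=u$ and $q=0.10$. Then $u_*=0.2$, $\gamma=4$, and $\sigma^2=13/30$. Under strict control, the optimal asymptotic loss is $1.73/b$, while clipped cfBH loses at least $1.96/b$. Here $\sigma_0\to0$ as $\rho\to\infty$. In that limit, an allowance of $0.24/\sqrt b$ lowers the optimal loss to about $0.4/b$. The same reduction would otherwise take more than four times as many pilot labels.

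### 4.3 A rule that attains the frontier

The rule has two ingredients. First, it lowers its testing level exponentially in the disagreement between pilot and source. Inequality (4) bounds the resulting FDR inflation. Second, it cancels the bias caused by choosing a cutoff from the data. This cancellation must be accurate to $o(1/b)$, because unused FDR of order $1/b$ would change the constant. It must also remain safe for irregular populations.

Put $M=\log\log b$ and $G=\lfloor b^{1/4}\rfloor$. Break ties with independent uniform marks. The rank $\hat U$ of an observation is the fraction of candidates placed at or above it. The *cutoff* $u$ selects the candidates with $\hat U\le u$.

Split the pilot into a tuning sample and a correction sample, each of size $\lfloor b/\log b\rfloor$, and $G$ blocks of the largest possible common size. Split the source into $G$ blocks in the same way. Let $\hat x_{\rm tune}(u)$ be $1/u$ times the fraction of tuning observations with $N=1$ and $\hat U\le u$. Define $\hat x_{\rm corr}$ likewise.

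**Algorithm 1.**

1. **Tune.** Let $t(a)$ be the largest multiple $u$ of $1/m$ in $[1/M,1]$ with $\hat x_{\rm tune}(u)\le a$, or zero if there is none. Put
$$t=t(q),\qquad t_{\rm F}=t(q-b^{-1/5}),\qquad k=b^{1/4}\{\hat x_{\rm tune}(t)-\hat x_{\rm tune}(t-b^{-1/4})\}.$$
Let $\hat f$ be the tuning null fraction in each of $\lceil\log b\rceil$ equal, right-closed rank bins, with value zero in empty bins. Compute $\hat w,\hat\omega$ from (3) with $(\hat f,t,\int\hat f)$ in place of $(f,u_*,r)$. Solve $z(\hat\theta)=(1-1/M)d/\hat\omega$, and put $A=\hat\omega e^{-\hat\theta^2}/\hat\theta$ and $\Lambda=\hat\theta/\hat\omega$. Return the fallback cutoff $t_{\rm F}$ unless all these quantities are defined, $\sup|\hat w|\le M$, and $t,1-t,k,A,\Lambda\in[1/M,M]$.

2. **Compare the samples.** For block $g$ and a function $\varphi$, define
$$\hat F_g(\varphi)=\int_0^1\varphi\hat f+\operatorname*{mean}_{\text{pilot block }g}\varphi(\hat U)\{N-\hat f(\hat U)\},$$
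$$\hat x_g(u)=\frac{\hat F_g(\mathbb I_{[0,u]})}{u},\qquad C_g=\hat F_g(\hat w)-\hat F_g(1)\operatorname*{mean}_{\text{source block }g}\hat w(\hat U).$$

3. **Set the level.** Let $\bar C$ be the mean of the $C_g$, and put
$$L=\prod_{g=1}^G\Big(1+\frac{\Lambda\sqrt b}{G}C_g\Big)_+,\qquad H=\bar C-\frac{A}{\sqrt b}(L-1).$$
Let $\tilde H=\max\{H,-b^{-1/4}\}$ if $\sqrt b|\bar C|\le(\log b)^{3/4}$, and $\tilde H=-b^{-1/4}$ otherwise. Put $\alpha=q-b^{-21/20}+\tilde H$.

4. **Cross-validate.** Define $H_{-g}$ by omitting block $g$ from the mean and the product in $H$. Let $\hat x_{-g}$ be the mean of $\hat x_{g'}$ over $g'\ne g$. Put
$$\tau_g=t+\operatorname{clip}\Big(\frac{q+H_{-g}-\hat x_{-g}(t)}{k}\Big),\qquad y=\alpha-\frac1G\sum_{g=1}^G\hat x_g(\tau_g),$$
where clip truncates to $[-b^{-1/4},b^{-1/4}]$.

5. **Correct.** Let $s=1$ if $y\ge0$ and $s=-1$ otherwise. Put $\tau'=\tau_1+sb^{-1/2}$ and $\hat J=\hat x_{\rm corr}(\tau')-\hat x_{\rm corr}(\tau_1)$. If $|y|>b^{-3/5}$ or $s\hat J<b^{-1/2}/M$, return $t_{\rm F}$. Otherwise return $\tau'$ with probability $y/\hat J$ and $\tau_1$ with the remaining probability.

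If $\rho d=0$, omit $\hat w,\hat\omega,\hat\theta,A,\Lambda$ and set $C_g=H=H_{-g}=0$. The source is then unused.

Appendix C proves safety for all $b\ge b_0$, where $b_0$ does not depend on the distributions. For $b<b_0$, use pilot-only clipped cfBH.

## 5 Power Limits with Few Labels

When targets are rare, the pilot may contain too few of them for Theorem 1 to be informative. We now fix $b$ and $K$. Let $\pi=1-r$ and $T\sim\mathrm{Bin}(b,\pi)$. Let $\Psi$ be the maximum of $\mathbb E\,a(T)$ over functions $a:\{0,\dots,b\}\to[0,1]$ satisfying
$$\varepsilon\,\mathbb E\big[a(T)(1-\varepsilon)^T\big]\le\min\big\{q+\delta,\ q(1+\pi\varepsilon/r)^K\big\}\quad\text{for all }\varepsilon\in[0,1].\tag{5}$$

**Theorem 2 (Exact resolution limit).** Consider populations with null proportion $r$ and a matched source.

(a) For every $m$ and all score distributions, every $(q,\delta)$-safe rule satisfies $\mathrm{Power}\le\mathbb P(R>0)\le\Psi$.

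(b) There are $(q,\delta)$-safe rules whose power tends to $\Psi$ as $m\to\infty$ whenever target scores exceed null scores almost surely. These rules are tuned to $r$, but are safe for every population.

At $\delta=0$, the value $\Psi$ does not depend on $K$, so the source again gives no gain. In general, power can approach one exactly when
$$\varepsilon(1-\pi\varepsilon)^b\le\min\big\{q+\delta,\ q(1+\pi\varepsilon/r)^K\big\}\quad\text{for all }\varepsilon\in[0,1].$$
For $q+\delta<1/e$ and $\pi\to0$, this condition becomes, to leading order,
$$b\ge\frac1{e(q+\delta)\pi},\qquad b+K\ge\frac1{eq\pi}.$$
Take $q=0.10$ and $\pi=0.01$. Strict control requires exactly $b\ge368$. A trusted source without a pilot ($b=0$, $\delta=1$) requires exactly $K\ge365$. The necessary condition for null-reference BH in Choi (2026, Section 4.2) is $K\ge900$.

## 6 Discussion and Conclusion

In both regimes, an untrusted source improves the optimum only if some FDR inflation is allowed. For regular populations, an allowance comparable to sampling error recovers most of its value. For rare, well-separated targets, the required pilot shrinks only by the factor $q/(q+\delta)$.

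The results have limits. Theorem 1 assumes a fixed score and $m\ge b^3$. Its exact constant concerns a matched source, and for other sources we prove only convergence to oracle power. The threshold $b_0$ supplied by the proof is very large. Algorithm 1 therefore establishes attainability, and we make no claim about its performance at moderate sample sizes. A practical rule that approaches the frontier remains to be found.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. *Science*.

Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. *Econometrica*.

Bashari, M., Lee, Y., Lotan, R. M., Dobriban, E., and Romano, Y. (2026). General synthetic-powered inference. *ICML*. arXiv:2509.20345.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics*.

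Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*.

Choi, S. (2026). Conformal selection under prevalence shift: FDR bounds and finite calibration. arXiv:2606.22336.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*.

Dodge, H. F. and Romig, H. G. (1941). Single sampling and double sampling inspection tables. *Bell System Technical Journal*.

Hammersley, J. M. (1950). On estimating restricted parameters. *JRSS B*.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *JRSS B*.

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *JMLR*.

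Kopp-Schneider, A., Calderazzo, S., and Wiesenfarth, M. (2020). Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. *Biometrical Journal*.

Lee, Y., Bashari, M., Dobriban, E., and Romano, Y. (2026). Synthetic-powered multiple testing with FDR control. Preprint.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika*.

Mary, D. and Roquain, E. (2022). Semi-supervised multiple testing. *Electronic Journal of Statistics*.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.

Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.

Vovk, V. (2025). Inductive randomness predictors: Beyond conformal. arXiv:2503.02803.

## Appendix A: Proof of Lemma 1

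At $z=0$, the ratio in (1) is below one and tends to one as $\theta\downarrow0$. For $z>0$, it is positive on $(z,\infty)$ and vanishes at both ends. Its derivative is zero exactly when $z=z(\theta)$. Since $(1-e^{-\theta^2})/\theta^2\ge e^{-\theta^2}$,
$$z'(\theta)=1-2e^{-\theta^2}+\frac{1-e^{-\theta^2}}{\theta^2}>0.$$
The maximizer is therefore unique, and substitution gives $V(z(\theta))$.

As $\theta\downarrow0$, we have $z(\theta)\sim\theta^3/2$ and $1-V(z(\theta))\sim3\theta^2/2$. As $\theta\to\infty$, we have $z(\theta)^2=\theta^2-2+o(1)$. These give the range of $z$ and both expansions. The left side of (4) is concave in $y$ and has its maximum $z(\theta)$ at $y=\theta$. ∎

## Appendix B: Proofs for the Lower Bound

We repeatedly use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. It states that an empirical distribution function based on $n$ i.i.d. observations has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$ (Massart, 1990).

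### B.1 Two orthogonal directions

For pairs $\mathbf e=(a,\chi)$ of bounded functions with $\int\chi f=0$, define
$$\langle(a,\chi),(a',\chi')\rangle=\int aa'f(1-f)+\frac\rho r\int\chi\chi'f.$$
Let $\mathbf e_0=(\psi-w,\,rv)$ and $\mathbf e_1=(w,\,-rv)$. By (3),
$$(\psi-w)(1-f)=c+rv.\tag{6}$$
Hence $\langle\mathbf e_0,\mathbf e_1\rangle=\rho\int vf(c+rv)-\rho r\int v^2f=0$. Also $\mathbf e_0+\mathbf e_1=(\psi,0)$ and $\|\mathbf e_1\|^2=\omega^2$. It follows that
$$\langle(\psi,0),\mathbf e_0\rangle=\|\mathbf e_0\|^2=\sigma_0^2,\qquad\langle(\psi,0),\mathbf e_1\rangle=\omega^2.\tag{7}$$
The function $v$ jumps at $u_*$, so $\int v^2f>0$. When $\rho>0$, both $\omega^2$ and $\sigma_0^2$ are at least $\rho r\int v^2f>0$. When $\rho=0$, we have $\sigma_0=\sigma>0$.

### B.2 Proof of Theorem 1(a)

Let $C'$ be the lower limit in the theorem. We may assume $C'<\infty$ and pass to a subsequence that attains it.

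**Step 1: Power loss bounds the variance of the FDP.** Put $\bar u=R/m$. Let $X$ be the mean of $f(U_j)$ over the selected candidates, with $X=0$ if $R=0$. Given the observed data, candidate $j$ is null with probability $f(U_j)$, so $\mathrm{FDR}=\mathbb EX$. Replacing the number of test targets by its mean gives
$$\mathrm{Power}=\frac{\mathbb E[\bar u(1-X)]}{1-r}+O(m^{-1/2}).$$
With $D=\beta_*+\kappa(X-q)-\bar u(1-X)/(1-r)$, we obtain
$$\beta_*-\mathrm{Power}=\mathbb ED+\kappa(q-\mathbb EX)+o(1/b).\tag{8}$$

Let $u_0=(1-r)(\beta_*-\kappa q)/2$, so $0<u_0<u_*$. If $\bar u\le u_0$, then $D\ge(\beta_*-\kappa q)/2$. If $\bar u>u_0$, write
$$D=\ell(\bar u)+\{X-x(\bar u)\}\Big(\kappa+\frac{\bar u}{1-r}\Big).$$
Let $\varepsilon_m=\max_j|U_{(j)}-j/m|$, where $U_{(j)}$ are the ordered test values. By DKW, $\mathbb E\varepsilon_m=o(1/b)$. Monotonicity of $f$ gives
$$\bar uX\ge\frac1m\sum_{j\le R}f(U_{(j)})\ge F(\bar u)-\varepsilon_m.$$
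For a suitable constant $c_1$, the variable $D'=D+c_1\varepsilon_m$ therefore satisfies
$$D'\ge\ell(\bar u)+\kappa|X-x(\bar u)|\qquad\text{when }\bar u>u_0.\tag{9}$$
On $[u_0,1]$, the function $x$ is Lipschitz and $\ell(u)$ is at least a positive multiple of $(u-u_*)^2$. Thus in all cases
$$D'\ge c_2\{(X-q)^2+(\bar u-u_*)^2\}$$
for some $c_2>0$.

Safety gives $\mathbb EX\le q$. By (8), both $\mathbb ED'$ and $q-\mathbb EX$ are then $O(1/b)$. Hence $W_b=\sqrt b(X-q)$ is bounded in $L^2$, $\mathbb EW_b\to0$, and
$$\bar u-u_*=O_P(b^{-1/2}),\qquad X-x(\bar u)=O_P(1/b).\tag{10}$$
By (2) and (9), $bD'\ge\gamma W_b^2-o_P(1)$. Pass to a further subsequence along which $W_b$ converges in distribution to some $W$. Then $\mathbb EW=0$. Since $D'\ge0$, Fatou's lemma gives
$$C'\ge\gamma\,\mathbb EW^2.\tag{11}$$

Let $\mathcal D$ be the symmetric difference between the selected set and $\{j:U_j\le u_*\}$. Then
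$$\frac1m\sum_{j\in\mathcal D}|f(U_j)-f(u_*)|=\bar u\{X-f(u_*)\}-\frac1m\sum_{U_j\le u_*}\{f(U_j)-f(u_*)\}=o_P(1).$$
Outside any neighborhood of $u_*$, $|f-f(u_*)|$ is bounded away from zero. Thus $|\mathcal D|=o_P(m)$.

**Step 2: Safety under nearby distributions.** Fix $\mathbf e=(a,\chi)$ and a real number $s$, and put $h=s/\sqrt b$. Keep the distribution of test scores fixed. Replace $f$ by $f+haf(1-f)$, and give the source density $1+h\chi(U)$ relative to $Q_0$. For large $b$ these are valid distributions. The likelihood ratio of the observed data is
$$\mathcal L_b=\prod_{\rm pilot}\big[1+ha(U)\{N-f(U)\}\big]\prod_{\rm source}\{1+h\chi(U)\}.$$
Its factors are independent, have mean one, and differ from one by $O(b^{-1/2})$. So $\mathcal L_b$ is bounded in $L^4$. Expanding the logarithm gives $\log\mathcal L_b=s\xi_b(\mathbf e)-s^2\|\mathbf e\|^2/2+o_P(1)$, where
$$\xi_b(\mathbf e)=b^{-1/2}\Big[\sum_{\rm pilot}a(U)\{N-f(U)\}+\sum_{\rm source}\chi(U)\Big].$$
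Along a further subsequence, $(W_b,\xi_b(\mathbf e_0),\xi_b(\mathbf e_1))$ converges in distribution to $(W,\xi_0,\xi_1)$. By the central limit theorem, $\xi_0$ and $\xi_1$ are independent centered normal variables with variances $\sigma_0^2$ and $\omega^2$.

The perturbed FDR is $\mathbb E[\mathcal L_b(X+hX')]$, where $X'$ is the mean of $af(1-f)$ over the selected candidates. The variable $X'$ is bounded. Since $|\mathcal D|=o_P(m)$, it tends in probability to $\langle(\psi,0),\mathbf e\rangle$. Hölder's inequality shows that $\mathcal L_bW_b$ is bounded in $L^{4/3}$. For $\mathbf e=\mathbf e_i$, we therefore obtain from (7) that
$$\sqrt b\,(\text{perturbed FDR}-q)\to\mathbb E\big[We^{s\xi_i-s^2\|\mathbf e_i\|^2/2}\big]+s\|\mathbf e_i\|^2.$$

For $\mathbf e_0$, identity (6) shows that the perturbed test nulls have density $1+h'rv$ relative to $Q_0$, where $h'=h/(1+hc)$. Using $h'$ in place of $h$ for the source keeps it exactly matched and does not change the limit. Safety thus gives, for every real $s$,
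$$\mathbb E\big[We^{s\xi_0-s^2\sigma_0^2/2}\big]+s\sigma_0^2\le0,\qquad\mathbb E\big[We^{s\xi_1-s^2\omega^2/2}\big]+s\omega^2\le d.\tag{12}$$

**Step 3: Projection.** The first inequality in (12) is an equality at $s=0$. Differentiating there gives $\mathbb E[W\xi_0]=-\sigma_0^2$. If $\rho=0$, then $\mathbb EW^2\ge\sigma_0^2$, and (11) completes the proof.

Otherwise put $B_\theta=e^{\theta\xi_1/\omega-\theta^2/2}-1$. This variable is orthogonal to $\xi_0$ and has second moment $e^{\theta^2}-1$. The second inequality in (12) gives $\mathbb E[WB_\theta]\le d-\theta\omega$. The projection of $W$ on the span of $\xi_0$ and $B_\theta$ therefore has second moment at least
$$\sigma_0^2+\omega^2\frac{(\theta-d/\omega)_+^2}{e^{\theta^2}-1}.\tag{13}$$
Taking the supremum over $\theta$ and using (11) gives $C'\ge C_*$. ∎

### B.3 Proof of Corollary 1

Assume $C'<\infty$ and keep the notation above. Let $F_b(u)=b^{-1}\sum_{\rm pilot}N\,\mathbb I\{U\le u\}$. By containment and (10), the cfBH selection at level $q+\delta$ is nonempty with probability tending to one. Let $u'$ be the largest $U_j$ in it. Containment and the BH condition give
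$$u'\ge\bar u-\varepsilon_m,\qquad F_b(u')\le(q+\delta)u'+o_P(b^{-1/2}).$$
The function $x$ is nondecreasing and $x'(u_*)>0$, so these inequalities and DKW imply $u'\to u_*$ in probability. By (10) and asymptotic equicontinuity of the empirical process,
$$W_b\le\sqrt b\{x(u')-q\}+o_P(1)\le d-\frac{\sqrt b\,(F_b-F)(u_*)}{u_*}+o_P(1).$$
The fraction on the right equals
$$\xi_b(\mathbf e_0)+\xi_b(\mathbf e_1)+b^{-1/2}\sum_{\rm pilot}\{\psi(U)f(U)-q\}.$$
The last term converges to a nondegenerate normal variable $\zeta$ independent of $(\xi_0,\xi_1)$. Along a further subsequence, we obtain
$$W\le d-\xi_0-\xi_1-\zeta\quad\text{almost surely}.\tag{14}$$

Suppose $C'=C_*$. By (11) and (13), $W$ is then an $L^2$ limit of the projections in Step 3, or equals $-\xi_0$ if $\rho=0$. In either case it is a function of $(\xi_0,\xi_1)$. This contradicts (14), because $\zeta$ is unbounded and independent of that pair.

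If $d=0$, both sides of (14) have mean zero and so are equal. Then $\mathbb EW^2=\operatorname{Var}\{N\psi(U)\}=q(1-qu_*)/u_*$, and (11) gives the last claim. ∎

## Appendix C: Proof of Theorem 1(b)

A quantity is *negligible* if it is $O(b^{-j})$ for every $j$. An event has *overwhelming probability* if its complement has negligible probability. Write $Y\prec a_b$ if, for each $\varepsilon>0$, $|Y|\le b^\varepsilon a_b$ with overwhelming probability. In C.1–C.3, all bounds are uniform over test populations and sources, and Assumption 1 is not used.

### C.1 Conditioning on the pool and the tuning sample

Condition on the test pool, including its labels and marks. For a new test-population observation, let $\tilde F(u)=\mathbb P(\hat U\le u,N=1)$ and $\tilde x(u)=\tilde F(u)/u$. Put $\eta=b^{-7/5}$. Apply DKW to the marked scores, and again after sending all target scores to $-\infty$. Since $m\ge b^3$, with overwhelming probability the pool satisfies, for all $u\in[0,1]$,
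$$|\mathbb P(\hat U\le u)-u|\le\eta,\qquad\Big|\frac{\#\{\text{null candidates with }\hat U\le u\}}m-\tilde F(u)\Big|\le\eta.\tag{15}$$
Fix such a pool. For $u,u'\in[1/(2M),1]$,
$$\text{FDP at cutoff }u=\tilde x(u)+O(M\eta),\qquad|\tilde x(u)-\tilde x(u')|\le O(M)(|u-u'|+\eta).\tag{16}$$

By DKW, $|\hat x_{\rm tune}-\tilde x|\le b^{-1/2}(\log b)^3$ on $[1/(2M),1]$ with overwhelming probability. Fix such a tuning sample. For large $b$,
$$\text{FDP at }t_{\rm F}\le q-\tfrac12b^{-1/5}.\tag{17}$$
This handles a return in Step 1. From now on, suppose Step 1 does not return. All cutoffs in Steps 4 and 5 then lie in $[1/(2M),1]$.

The functions $\hat f$ and $\hat w$ have $O(\log b)$ steps and are bounded by $M$. For $\varphi=\hat w$ or $\varphi=\mathbb I_{[0,u]}$, (15) gives
$$\mathbb E\hat F_g(\varphi)=\mathbb E[N\varphi(\hat U)]+O(M\eta\log b).$$
Writing $\Delta=\mathbb EC_g$, we conclude that
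$$\mathbb E\hat x_g(u)=\tilde x(u)+O(b^{-4/3}),\qquad\Delta=O(b^{-4/3})\text{ if the source is matched}.\tag{18}$$

### C.2 The expected level

**Lemma 2.** For large $b$, $\mathbb E\tilde H\le d/\sqrt b$. If the source is matched, then $\mathbb E\tilde H=O(b^{-5/4})$ and $\tilde H=H$ with overwhelming probability.

*Proof.* Assume $\rho d>0$, since otherwise $\tilde H=H=0$. Put $\mu=\sqrt b\Delta$. Changing one observation changes $C_g$ by $O(MG/b)$. By the bounded-differences inequality, $C_g-\Delta$ is sub-Gaussian with variance proxy $O(M^2G/b)$. The blocks are independent, so $\sqrt b\bar C-\mu$ is sub-Gaussian with proxy $O(M^2)$.

If $|\mu|>2(\log b)^{3/4}$, then $\tilde H=-b^{-1/4}$ with overwhelming probability. Since $\tilde H\le1$ always, $\mathbb E\tilde H<0$.

Suppose $|\mu|\le2(\log b)^{3/4}$. The inequality $(1+a)_+\le e^a$ gives, for each fixed $j\ge1$,
$$\mathbb EL^j\le\exp\{j\Lambda|\mu|+O(j^2\Lambda^2M^2)\}=b^{o(1)}.\tag{19}$$
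The same bound holds with one block omitted. All moments of $\sqrt bH$ are therefore at most $b^{o(1)}$, and $\mathbb E\max\{H,-b^{-1/4}\}-\mathbb EH$ is negligible.

Each factor of $L$ is positive with overwhelming probability. By independence, $\mathbb EL=(1+\Lambda\mu/G)^G$ up to a negligible error. This equals $e^{\Lambda\mu}+O(b^{-1/5})$. Now apply (4) with $y=\mu/\hat\omega$ and $\theta=\hat\theta$. Since $\tilde H\le\max\{H,-b^{-1/4}\}$,
$$\sqrt b\,\mathbb E\tilde H\le\mu-A(e^{\Lambda\mu}-1)+O(Mb^{-1/5})\le(1-1/M)d+O(Mb^{-1/5})\le d.$$

For a matched source, $\mu=O(b^{-5/6})$ by (18). Then $\tilde H=H$ with overwhelming probability and $\mathbb EL-1=O(Mb^{-5/6})$. Thus $\mathbb E\tilde H=O(M^2b^{-4/3})$. ∎

### C.3 Safety

Put $Y=\tilde x(\tau_1)+y$. The cutoff $\tau_g$ is independent of block $g$, and all the $\tau_g$ have the same distribution. By (18),
$$\mathbb EY=\mathbb E\alpha+O(b^{-4/3}).\tag{20}$$
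Hoeffding's inequality, conditional on $\tau_g$, gives $\hat x_g(\tau_g)-\tilde x(\tau_g)\prec b^{-3/8}$. Clipping and (16) give $\tilde x(\tau_g)-\tilde x(\tau_1)=O(Mb^{-1/4})$. Since $\alpha\ge q-2b^{-1/4}$, with overwhelming probability
$$Y\ge q-\tfrac14b^{-1/5}.\tag{21}$$

Fix blocks satisfying (21). We claim that
$$\mathbb E[\mathrm{FDP}\mid\text{blocks}]\le Y+O(b^{-13/12}).\tag{22}$$
Let $J=\tilde x(\tau')-\tilde x(\tau_1)$. The estimate $\hat J$ is unbiased for $J$. It averages $\lfloor b/\log b\rfloor$ independent terms of size $O(M)$ and second moment $O(M^2b^{-1/2})$. Bernstein's inequality gives $\hat J-J\prec b^{-3/4}$.

If $|y|>b^{-3/5}$ or $sJ<b^{-1/2}/(2M)$, the rule returns $t_{\rm F}$ with overwhelming probability. Then (22) follows from (17) and (21).

Otherwise define
$$Y'=Y-y\,\frac{\hat J-J}{J}.$$
This variable has conditional mean $Y$ and is bounded by a power of $b$. With overwhelming probability, $|Y'-Y|\le b^{-3/5}$. On that event, the FDP at $t_{\rm F}$ is at most $Y'$. If the rule does not return $t_{\rm F}$, its FDP averaged over the final random choice is
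$$\tilde x(\tau_1)+\frac{yJ}{\hat J}+O(M\eta)=Y'+\frac{y(\hat J-J)^2}{J\hat J}+O(M\eta).\tag{23}$$
The middle term on the right is $\prec b^{-3/5}\,b^{-3/2}\,b=b^{-11/10}$. Averaging over the correction sample proves (22).

The variable $Y$ is $O(M)$, so blocks that violate (21) contribute a negligible amount. Combining (20) and (22) gives
$$\mathbb E\,\mathrm{FDP}\le q-b^{-21/20}+\mathbb E\tilde H+O(b^{-13/12}).$$
By Lemma 2, for large $b$ this is at most $q-\frac12b^{-21/20}$ for a matched source. It is at most $q+\delta-\frac12b^{-21/20}$ for every source. The remaining margin absorbs the negligible events excluded in C.1. The rule is therefore $(q,\delta)$-safe for all $b\ge b_0$, with $b_0$ independent of the distributions.

### C.4 Power

Fix a regular population. By DKW, we may also require $|\hat U-U|\le\eta$ at all scores, so that $|\tilde F-F|\le\eta$. The cutoff $u$ then selects a fraction $\beta(u)+O(\eta)$ of the targets. The function $x$ is nondecreasing, twice continuously differentiable near $u_*$, and has $x'(u_*)>0$. Hence
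$$t-u_*\prec b^{-1/2},\qquad k-x'(u_*)\prec b^{-1/4},\qquad t_{\rm F}-u_*\prec b^{-1/5}.\tag{24}$$
The returned cutoff $\tau$ either equals $t_{\rm F}$ or lies within $2b^{-1/4}$ of $t$. Neither $t$ nor $t_{\rm F}$ depends on the source. Thus power tends to $\beta_*$ uniformly over $P_0$.

Now let the source be matched, and first take $\rho d>0$. With overwhelming probability, $\hat f$ is within $b^{-1/3}$ of the average of $f$ on every bin. On this event and the tuning event of C.1, $\hat f\to f$ and $\hat w\to w$ in $L^2$ at deterministic rates, with $\hat w$ bounded. Also
$$A\to\frac{\omega e^{-\theta^2}}{\theta},\qquad\Lambda\to\frac\theta\omega,\qquad\text{where }z(\theta)=d/\omega.\tag{25}$$
In particular, Step 1 does not return. We condition on these events. The estimates below are uniform over them.

**Step 1: The correction is small.** Put $\epsilon_g=\hat x_g(t)-x(t)$, with mean $\bar\epsilon$ over blocks. Concentration, (18), and (19) give
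$$\epsilon_g,\ C_g\prec b^{-3/8},\qquad\bar\epsilon,\ \bar C,\ H\prec b^{-1/2}.$$
Omitting one block changes $\bar\epsilon$ and $\bar C$ by $\prec b^{-5/8}$, and changes $L$ by $\prec b^{-1/8}$. Thus $H_{-g}-H\prec b^{-5/8}$ and $\tau_g-t\prec b^{-1/2}$. In particular, clipping is inactive with overwhelming probability. Taylor expansion and (24) give
$$x(\tau_g)-(q+H-\bar\epsilon)\prec b^{-5/8}.\tag{26}$$
A block has about $b^{3/4}$ observations, and the interval between $t$ and $\tau_g$ has probability $\prec b^{-1/2}$. Bernstein's inequality, conditional on $\tau_g$, gives
$$\hat x_g(\tau_g)-x(\tau_g)-\epsilon_g\prec b^{-5/8}.$$
Averaging over $g$ and using (26) yields $y\prec b^{-5/8}$.

Moreover, $sJ=\{x'(u_*)+o(1)\}b^{-1/2}$ with overwhelming probability. So the rule returns $t_{\rm F}$ with negligible probability, and the chance $y/\hat J$ of returning $\tau'$ is $\prec b^{-1/8}$. Equations (20) and (23) and Lemma 2 give the first statement below, and (26) gives the second.
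$$\mathbb Ex(\tau)=q+o(1/b),\qquad b\,\mathbb E\{x(\tau)-q\}^2=b\,\mathbb E(H-\bar\epsilon)^2+o(1).\tag{27}$$

**Step 2: The variance.** A matched source has $U$-density $f/r$, and $\int wf=0$. Hence the fluctuation of $\hat F_g(1)$ contributes only $o(G/b)$ to the variance of $C_g$. By (3) and (7),
$$\frac bG\operatorname{Var}\epsilon_g\to\sigma^2,\qquad\frac bG\operatorname{Cov}(\epsilon_g,C_g)\to\int\psi wf(1-f)=\omega^2,$$
$$\frac bG\operatorname{Var}C_g\to\int w^2f(1-f)+\frac r\rho\int w^2f=\omega^2.$$
Both $\epsilon_g$ and $C_g$ have mean $O(b^{-4/3})$, and the positive parts in $L$ have a negligible effect. Independence of the blocks gives $\mathbb EL\to1$ and
$$b\,\mathbb E(\bar C-\bar\epsilon)^2\to\sigma_0^2,\qquad\mathbb EL^2=\Big\{1+\frac{\theta^2+o(1)}G\Big\}^G\to e^{\theta^2},$$
$$\sqrt b\operatorname{Cov}(\bar C-\bar\epsilon,L)=\frac{\Lambda b}G\operatorname{Cov}(C_1-\epsilon_1,C_1)+o(1)\to0.$$
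Since $\sqrt b(H-\bar\epsilon)=\sqrt b(\bar C-\bar\epsilon)-A(L-1)$, (25) and Lemma 1 give
$$b\,\mathbb E(H-\bar\epsilon)^2\to\sigma_0^2+\frac{\omega^2e^{-2\theta^2}}{\theta^2}(e^{\theta^2}-1)=\sigma_0^2+\omega^2V(d/\omega).$$
If $\rho d=0$, the same argument with $H=0$ gives the limit $\sigma^2$, which equals the last expression.

Finally, the definition of $\ell$, (2), and (27) give
$$\beta_*-\mathrm{Power}=\mathbb E\ell(\tau)-\kappa\{\mathbb Ex(\tau)-q\}+o(1/b)=\frac{C_*+o(1)}b.\qquad∎$$

## Appendix D: Proof of Theorem 2

**Part (a).** Let $T$ count the pilot targets, and put $a(T)=\mathbb P(R>0\mid T)$. Form a second population by relabeling each target as null independently with probability $\varepsilon$, keeping its score. Couple the two experiments through this relabeling and use the same randomization in the rule.

Given the original data, the pilot is unchanged with probability $(1-\varepsilon)^T$. If the source is also unchanged, the rule makes the same selection. Each selected candidate is then null with conditional probability at least $\varepsilon$. Keeping the original source therefore gives
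$$q+\delta\ge\varepsilon\,\mathbb E[a(T)(1-\varepsilon)^T].$$

The new null-score distribution is a mixture that gives weight $r/(r+\pi\varepsilon)$ to $Q_0$. A source matched to the new population can thus be coupled to equal the original source on an independent event of probability $(1+\pi\varepsilon/r)^{-K}$. Hence
$$q\ge(1+\pi\varepsilon/r)^{-K}\,\varepsilon\,\mathbb E[a(T)(1-\varepsilon)^T].$$
So $a$ satisfies (5), and $\mathrm{Power}\le\mathbb P(R>0)=\mathbb Ea(T)\le\Psi$.

**Part (b).** Let $a$ attain $\Psi$, and define ranks as in Section 4.3. Let $T'$ count the pilot observations with $\hat U\le\pi$. If no pilot or source null has $\hat U\le\pi$, use the cutoff $\pi$ with probability $(1-m^{-1/4})a(T')$. In all other cases select nothing.

Consider any population, and put $\eta=m^{-1/3}$. By DKW, the pool satisfies (15) except with probability $O(\eta)$. Fix such a pool. The region $\{\hat U\le\pi\}$ has population probability $\pi'=\pi+O(\eta)$. Let $\varepsilon$ be the population null fraction within it. The FDP at cutoff $\pi$ is $\varepsilon+O(\eta)$. Given $T'\sim\mathrm{Bin}(b,\pi')$, the region contains no pilot null with probability $(1-\varepsilon)^{T'}$. The conditional FDR is therefore at most
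$$(1-m^{-1/4})\,\varepsilon\,\mathbb E[a(T)(1-\varepsilon)^T]+O(\eta).$$

The null proportion of this population is at most $1-\pi'+\pi'\varepsilon$. A matched source thus avoids the region with probability at most
$$\Big(\frac{1-\pi'}{1-\pi'+\pi'\varepsilon}\Big)^K=(1+\pi\varepsilon/r)^{-K}+O(\eta),$$
where $r=1-\pi$ is the value to which the rule is tuned. This factor multiplies the preceding bound.

The error terms are uniform over distributions and are $o(m^{-1/4})$. By (5), the rule is safe for all large $m$. For smaller $m$, select nothing.

If the true target proportion is $\pi$ and the scores separate, then $\varepsilon=O(\eta)$ and the cutoff selects a fraction $1-O(\eta)$ of the targets. With a matched source, power therefore tends to $\mathbb Ea(T)=\Psi$. ∎
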